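# Admissibility of the Laplace Mechanism in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $\epsilon$-Lipschitz privacy, the Laplace mechanism has the least mean-squared error among mechanisms that add input-independent noise. We drop this restriction and ask whether another private mechanism can be never less accurate and sometimes more accurate. For the identity query on $n$ users with data in $\mathbb R^m$, with privacy measured by the sum of the users' Euclidean distances, this is impossible exactly when $nm\le2$. In that case the Laplace mechanism is the only minimax mechanism. For one user, $m\ge3$, and any countable weighted family of affine subspaces, we construct a mechanism that beats the Laplace mechanism at every input and has error $O((1+k+\ln\frac1w)^2/\epsilon^2)$ on each subspace of dimension $k$ and weight $w$. Every post-processing of the Laplace mechanism has worst-case error at least $km/\epsilon^2$ there. Finally, for weighted sums of vectors in the unit ball of $\mathbb R^m$, $m\ge2$, we construct an unbiased mechanism whose covariance is strictly smaller than that of the Laplace mechanism at every dataset.

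## I. Introduction

Location services, smart meters and wearable devices report real-valued data about individuals. Differential privacy [1] and its version for metric spaces [2] protect such reports by randomizing them. The usual method is the Laplace mechanism, which adds noise with density proportional to $e^{-\epsilon\|v\|}$. Its planar form is the standard tool for location privacy [3]. Since every user pays for this noise, one would like to know whether any of it is unnecessary.

Several optimality results support the Laplace mechanism. For a single count, its discrete version followed by post-processing is optimal for every prior [4]. There is a continuous analogue in one dimension [5], but such universal optimality fails for histograms [6]. Under the original definition of differential privacy, the best scalar noise has a staircase density [7]. For linear queries, mechanisms within polylogarithmic factors of the best worst-case error are given in [8], [9]. The closest work is that of Koufogiannis, Han and Pappas [10]. They proved that, under Lipschitz privacy, Laplace noise has exactly the least mean-squared error among *input-independent* noises, for the $\ell_1$-norm, the $\ell_2$-norm and their composite.

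Input-independent noise is known to suffice for worst-case error, by averaging over translations (see [7], [9]). Averaging does not tell us whether a mechanism can keep that error everywhere and improve on it somewhere. This is the question of *admissibility*. For estimating a location from a fixed observation, such improvements typically exist from dimension three on [11]–[13]. They have been applied to the Gaussian mechanism [14] and proposed for the Laplace mechanism [15]. Those results concern post-processing only. A mechanism designer also chooses the observation, and may let its whole distribution depend on the data.

In this work, we settle admissibility among all Lipschitz-private mechanisms, for mean-squared error, in each setting of [10] and for vector sums.

1. For the identity query in total dimension at most two, every mechanism other than the Laplace mechanism is strictly worse at some input (Theorem 4). This covers the planar mechanism of [3].
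2. Under the $\ell_2$-norm in dimension $m\ge3$, one mechanism can be better at every input and have error independent of $m$ on prescribed low-dimensional models (Theorem 5). Post-processing cannot achieve this (Proposition 7).
3. For sums of vectors in the unit ball, the Laplace mechanism is inadmissible already in the plane, and the better mechanism is unbiased (Theorem 8). In the plane, any improvement must use features of the data other than the sum being released.

Section II recalls the model. Section III gives a lower bound for input-dependent mechanisms. Section IV proves the three results, and Section V discusses their limits.

## II. Lipschitz Privacy Overview

We write $|\cdot|$ for the Euclidean norm.

**Definition 1** ([2], [10]). Let $\mathcal U$ be a convex subset of a normed space. A mechanism $Q$ on $\mathcal U$ is *$\epsilon$-Lipschitz private* if, for all inputs $u,u'$ and all Borel sets $\mathcal S$ of responses,
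$$\mathbb P(Qu\in\mathcal S)\le e^{\epsilon\|u-u'\|}\,\mathbb P(Qu'\in\mathcal S).$$

The error of $Q$ for a query $q$ is $R_Q(u)=\mathbb E|Qu-q(u)|^2$. Mechanisms with the same response distributions are identified.

**Definition 2.** An $\epsilon$-Lipschitz private mechanism $Q$ is *minimax* if it minimizes $\sup_uR_Q(u)$ among such mechanisms. It is *admissible* if no such mechanism $Q'$ has $R_{Q'}\le R_Q$ everywhere with strict inequality somewhere.

Until Section IV-C, the query is the identity on $\mathcal U=(\mathbb R^m)^n$, and
$$\|u\|=\sum_{i=1}^n|u_i|,\qquad d=nm,\qquad\lambda=m(m+1).\tag{1}$$
The cases $m=1$ and $n=1$ are the $\ell_1$-norm and the $\ell_2$-norm. The Laplace mechanism has constant error $n\lambda/\epsilon^2$.

By rescaling, we take $\epsilon=1$ in all proofs. The noise of one user then has density $g(v)\propto e^{-|v|}$ on $\mathbb R^m$. Its length is Gamma distributed with shape $m$, and its covariance is $(m+1)I$. The letters $c,C$ denote positive constants that may change from line to line.

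*Remark 1.* A $1$-Lipschitz private mechanism on $\mathbb R^d$ has densities $p(y|u)>0$ with respect to the law $\nu$ of $Q0$, such that $\ln p(y|\cdot)$ is $1$-Lipschitz for every $y$. To obtain them, choose densities for a countable dense set of inputs, discard a null set of responses, and extend by continuity. By dominated convergence, $R_Q$ is continuous whenever it is finite.

## III. A Lower Bound for Input-Dependent Mechanisms

The vector field $\xi(v)=(|v|+m+1)v$ on $\mathbb R^m$ satisfies
$$|\xi(v)|-\operatorname{div}\xi(v)=|v|^2-\lambda.\tag{2}$$
Up to sign, it is the limiting dual solution found in [10]. We use it to measure how far a mechanism is from the Laplace mechanism. For a response $y$, put
$$v_i=u_i-y_i,\qquad\theta_i=\frac{v_i}{|v_i|},\qquad s_i=-\nabla_{u_i}\ln p(y|u).$$
Privacy gives $|s_i|\le1$, and the Laplace mechanism has $s_i=\theta_i$. Define, for almost every $u$,
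$$S_Q(u)=\sum_{i=1}^n\int|\xi(v_i)|\,(1-\theta_i\cdot s_i)\,p(y|u)\,d\nu(y)\ \ge0.$$

**Proposition 3.** *There are $c,C>0$, depending only on $n,m$, with the following property. Let $\pi>0$ be smooth and integrable on $\mathbb R^d$. Let $M>0$ be such that $\ln M$ is $\frac12$-Lipschitz for $|\cdot|$ and*
$$|\nabla\pi|\le M,\qquad\|\nabla^2\pi\|\le M,\qquad M\le c\pi.$$
*Then every $1$-Lipschitz private mechanism with bounded error satisfies*
$$\int\pi\left(n\lambda-R_Q+\tfrac12S_Q\right)du\le C\int\frac{M^2}{\pi}\,du.\tag{3}$$

The proof is in the Appendix. Direct averaging would give a bound linear in $M$. The quadratic bound is what decides the planar case.

## IV. Admissible and Inadmissible Mechanisms

### A. Identity Query

**Theorem 4.** *Consider all $\epsilon$-Lipschitz private mechanisms for the identity query under the norm (1).*

1. *The Laplace mechanism is minimax.*
2. *If $d\le2$, it is the only minimax mechanism. In particular, it is admissible.*
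3. *If $d\ge3$, it is inadmissible: a post-processing reduces its error by at least $c/(\epsilon^2+\epsilon^4|u|^2)$ at every $u$. For any minimax mechanism, the average reduction over a Euclidean ball of radius $L$ is at most $C/(\epsilon^4L^2)$.*

*The constants depend only on $n,m$.*

The first part and the post-processing in the third part are essentially known [9], [12], and are included for completeness. The second part combines Proposition 3 with Blyth's method of widening priors [16].

*Proof.* For small $b\ge0$ and large $L$, let
$$\pi(u)=(1+|u|^2)^{-b}e^{-\sqrt{1+|u|^2/L^2}},\qquad M(u)=C\pi(u)\left(\frac b{4+|u|}+\frac1L\right).$$
Differentiating $\ln\pi$ twice shows that these satisfy the hypotheses of Proposition 3.

Take $b=0$. Then $\int\pi=cL^d$, while the right side of (3) is $O(L^{d-2})$. Letting $L\to\infty$ gives $\sup R_Q\ge n\lambda$, which is the first part. If $R_Q\le n\lambda$ everywhere, (3) also gives
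$$\int_{|u|\le L}(n\lambda-R_Q)\le CL^{d-2}.$$
The center of the ball is arbitrary, and for bounded $L$ the estimate is trivial. This is the upper bound in the third part.

Now let $d\le2$ and $R_Q\le n\lambda$. For small $b>0$,
$$\int\frac{M^2}\pi\le Cb^2\int(1+|u|^2)^{-1-b}+\frac C{L^2}\int|u|^{-2b}e^{-|u|/L}\le Cb+CL^{-2b}.$$
Let $L\to\infty$ and then $b\to0$. The integrand in (3) is nonnegative, so Fatou's lemma gives $S_Q=0$ almost everywhere. Since $|s_i|\le1$, this forces $s_i=\theta_i$ for almost all $(u,y)$. Hence $p(y|u)=\zeta(y)\,l(u-y)$ for some $\zeta$, where $l(v)=\prod_ig(v_i)$.

The measure $\mu=\zeta\nu$ satisfies $\mu*l=1$. The Fourier transform of $l$ is $\prod_i(1+|\omega_i|^2)^{-(m+1)/2}$, so each Schwartz function $\phi$ equals $l*\psi$ for a Schwartz function $\psi$. Therefore
$$\int\phi\,d\mu=\int\psi\,(\mu*l)=\int\psi=\int\phi.$$
Thus $\mu$ is Lebesgue measure, and $Q$ is the Laplace mechanism.

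Finally, let $d\ge3$. Put $\rho(z)=\sqrt{L^2+|z|^2}$, $a=(m+1)(d-2)$ and $\gamma(z)=-az/\rho(z)^2$. Release $Z+\gamma(Z)$, where $Z=u+V$ is the Laplace response. We have
$$\operatorname{div}\gamma\le-\frac{a(d-2)}{\rho^2},\qquad\|D^2\gamma\|\le\frac C{\rho^3},\qquad\frac{\rho(u)}{\rho(u+v)}\le1+\frac{|v|}L.$$
By Taylor's formula, uniformly in $u$, the error changes by
$$2\,\mathbb E[V\cdot\gamma(Z)]+\mathbb E|\gamma(Z)|^2\le2(m+1)\operatorname{div}\gamma(u)+\frac{a^2+C/L}{\rho(u)^2}\le\frac{-a^2+C/L}{\rho(u)^2}.$$
A large $L$ completes the proof. ∎

### B. High-Dimensional Identity Query under the $\ell_2$-norm

By Theorem 4, a minimax mechanism gains little on average over a large region. It can still gain a great deal on structured signals.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $n=1$ and $m\ge3$. Let $\mathcal F$ be a countable family of affine subspaces of $\mathbb R^m$, with weights $w_F>0$ whose sum is at most one. Then there is an $\epsilon$-Lipschitz private mechanism such that, at every $u$,*
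$$R_Q(u)<\frac{m(m+1)}{\epsilon^2}\quad\text{and}\quad R_Q(u)\le C\inf_{F\in\mathcal F}\left(\operatorname{dist}(u,F)+\frac{1+\dim F+\ln(1/w_F)}\epsilon\right)^2.$$

For example, give each coordinate subspace of dimension $k$ the weight $2^{-k-1}/\binom mk$. The resulting mechanism has error $O(k^2\ln^2(em/k)/\epsilon^2)$ on $k$-sparse signals, for all $k\ge1$ at once, and it beats the Laplace mechanism on all other signals too.

The construction switches to an exponential mechanism [17] near the subspaces. The switch consumes privacy, which we recover by enlarging the Laplace noise. We then recover the lost accuracy by superharmonic shrinkage [18] towards many subspaces, as in George's estimator [19]. The next lemma, proved in the Appendix, enlarges the noise at a slowly varying scale, in the spirit of smooth sensitivity [20].

**Lemma 6.** *Let $\delta:\mathbb R^m\to(0,\frac1{10}]$, with $\ln\delta$ being $\frac1{50m}$-Lipschitz. Let $\sigma=4$ with probability $\delta(u)$, and $\sigma=1+\delta(u)$ otherwise. Let $V\sim g$ be independent of $\sigma$. Then the Lebesgue density $p(z|u)$ of $u+\sigma V$ satisfies $|\nabla_u\ln p(z|u)|\le1-\delta(u)/2$ almost everywhere.*

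*Proof of Theorem 5.* We fix a small absolute constant $\eta>0$ below, and then an absolute constant $m_0\ge\max(16,6/\eta)$. For $m<m_0$, the mechanism of Theorem 4 suffices, with $C\ge m_0(m_0+1)$. So let $m\ge m_0$.

For subspaces of dimension above $m/2$, the second bound follows from the first. Discard them, add a point if none remain, and increase the weights so that they sum to one. Write $r_F(u)=\operatorname{dist}(u,F)$.

*Step 1: a mechanism for structured inputs.* Let $\mu_F$ be the multiple of Lebesgue measure on $F$ for which $\int e^{-\eta|y-y_0|/2}d\mu_F(y)=1$ when $y_0\in F$. Put $\mu=\sum_Fw_F\mu_F$ and define $\tau$ by
$$e^{-\eta\tau(u)}=\int e^{-\eta|y-u|}\,d\mu(y).$$
If $y_0$ is the projection of $u$ on $F$ and $y\in F$, then $\max(r_F,|y-y_0|)\le|y-u|\le r_F+|y-y_0|$. It follows that $\int e^{-\eta|y-u|/2}d\mu\le1$ and that, for each $F$,
$$w_F2^{-\dim F}e^{-\eta r_F}\le e^{-\eta\tau}\le\sum_{F'}w_{F'}e^{-\eta r_{F'}/2}.\tag{4}$$
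In particular $\tau\ge0$. By its definition, $\tau$ is $1$-Lipschitz.

Let $Q_1u$ have density $e^{\eta\tau(u)-\eta|y-u|}$ with respect to $\mu$. This mechanism is $2\eta$-Lipschitz private. Since $\mathbb Ee^{\eta|Q_1u-u|/2}\le e^{\eta\tau}$, we have $\mathbb P(|Q_1u-u|>2\tau+z)\le e^{-\eta z/2}$. Its error therefore satisfies
$$R_1\le(2\tau+3/\eta)^2.\tag{5}$$

*Step 2: a mechanism for the remaining inputs.* Apply Lemma 6 with $\delta=4\eta e^{-\tau/(50m)}$, and let $Z=u+\sigma V$. Put $\beta=m/8$ and
$$\rho_F=\sqrt{m^2+r_F^2},\qquad h=\sum_Fw_F\rho_F^{-\beta},\qquad H=\frac1h\sum_Fw_F\rho_F^{-\beta-2},\qquad\gamma=m\nabla\ln h.$$
Define $Q_0u=Z+\gamma(Z)$. Every $F$ has codimension at least $m/2$, so
$$\Delta\rho_F^{-\beta}\le-\beta\left(\frac m2-\beta-2\right)\rho_F^{-\beta-2}\le-\frac{m^2}{32}\rho_F^{-\beta-2}.$$
This and the Cauchy–Schwarz inequality give
$$\operatorname{div}\gamma\le-\frac{m^3}{32}H,\qquad|\gamma|^2\le\frac{m^4}{64}H.$$
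Also $|\nabla\ln\rho_F|\le1/(2m)$, so $\ln H$ is $\frac14$-Lipschitz.

Condition on $\sigma\in[1,4]$. The function $f(v)=g(v)H(u+\sigma v)$ satisfies $|\nabla f|\le2f$. Hence $m\int f=-\int v\cdot\nabla f\le2\int|v|f$, that is,
$$\mathbb E[|V|H(Z)]\ge\tfrac m2\,\mathbb EH(Z).$$
Since $vg=-\nabla[(1+|v|)g]$, integration by parts yields
$$\mathbb E|\sigma V+\gamma(Z)|^2=\sigma^2\lambda+2\sigma^2\,\mathbb E[(1+|V|)\operatorname{div}\gamma(Z)]+\mathbb E|\gamma(Z)|^2\le\sigma^2\lambda-\frac{m^4}{64}\,\mathbb EH(Z).$$

By (4), the subspaces with $r_F(u)\le2\tau+m$ have total weight at least $e^{-\eta\tau}(1-e^{-\eta m/2})\ge e^{-\eta\tau}/2$. For them, $\rho_F(Z)\le2m+2\tau+4|V|$. Jensen's inequality gives $H\ge h^{2/\beta}$. A second application, with $\mathbb E|V|=m$, gives
$$\mathbb EH(Z)\ge\frac{e^{-16\eta\tau/m}}{2(6m+2\tau)^2}\ge\frac{c_1}{m^2}e^{-\tau/(50m)}.$$
Here $c_1>0$ is absolute and does not depend on $\eta$, provided $16\eta\le1/100$.

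Now average over $\sigma$, using $\mathbb E\sigma^2\le1+19\delta$ and $\lambda\le2m^2$. Fix $\eta$ so that also $152\eta\le c_2:=c_1/128$. The error of $Q_0$ then satisfies
$$R_0\le\lambda-c_2m^2e^{-\tau/(50m)}.\tag{6}$$

*Step 3: switching.* Let $Q$ run $Q_1$ with probability
$$\alpha(u)=\frac1{1+e^{\eta(\tau(u)-m/8)}},$$
and run $Q_0$ otherwise. Since $|\nabla\ln\alpha|\le\eta$, the first branch contributes a measure whose log-density is $3\eta$-Lipschitz in $u$. For the second branch,
$$|\nabla\ln(1-\alpha)|\le\eta\alpha\le\eta e^{-(\tau-m/8)/(50m)}\le\delta/2.$$
By Lemma 6, $\ln[(1-\alpha(u))p(z|u)]$ is $1$-Lipschitz in $u$. The inequality of Definition 1 is preserved by the fixed map $z\mapsto z+\gamma(z)$ and by adding the two branches. So $Q$ is $1$-Lipschitz private.

We have $R_Q=\alpha R_1+(1-\alpha)R_0$. If $\tau\le m/4$, both $R_0$ and $R_1$ are below $\lambda$, by (5) and (6). If $\tau>m/4$, then
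$$\frac\alpha{1-\alpha}R_1\le16\tau^2e^{-\eta\tau/2}<c_2m^2e^{-\tau/(50m)}$$
once $m_0$ is large enough. In both cases $R_Q<\lambda$.

If $\tau\le m/16$, then $R_Q\le R_1+\lambda e^{-\eta m/16}\le C(1+\tau)^2$. Otherwise $R_Q<\lambda\le512\tau^2$. By (4), $\tau\le r_F+(\dim F+\ln(1/w_F))/\eta$ for every $F$, which finishes the proof. ∎

When $k\ge1$ and $\ln(1/w_F)=O(k)$, the bound on a $k$-dimensional subspace has the best possible order, and post-processing misses it by a factor of order $m/k$.

**Proposition 7.** *Let $n=1$ and let $F\subseteq\mathbb R^m$ be an affine subspace of dimension $k\ge1$. Every $\epsilon$-Lipschitz private mechanism has $\sup_FR_Q\ge k(k+1)/\epsilon^2$. Every post-processing of the Laplace mechanism has $\sup_FR_Q\ge km/\epsilon^2$.*

*Proof.* For the first claim, restrict the inputs to $F$, project the response on $F$, and apply Theorem 4.

For the second, $g$ has Fisher information $\mathbb E[V_1^2/|V|^2]=1/m$ in every direction. Use a product prior on $F$ with Fisher information $J$ in each coordinate. By the van Trees inequality [21], any estimator has Bayes mean-squared error at least $(1/m+J)^{-1}$ in each of the $k$ coordinates. Widening the prior sends $J$ to zero. ∎

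### C. Sums over Multiple Users

We now consider aggregation. A dataset $u$ assigns real weights $u(x)\ge0$ to finitely many points of the closed unit ball of $\mathbb R^m$. The norm and the query are
$$\|u-u'\|=\sum_x|u(x)-u'(x)|,\qquad q(u)=\sum_xu(x)\,x.\tag{7}$$
On integer weights, Lipschitz privacy implies $\epsilon$-differential privacy for adding or removing a user. The Laplace mechanism releases $q(u)+V/\epsilon$ with $V\sim g$. By [10], no input-independent noise has smaller error.

**Theorem 8.** *Consider $\epsilon$-Lipschitz private mechanisms for (7).*

1. *If $m=1$, the Laplace mechanism is the only one with error at most $2/\epsilon^2$ at every dataset.*
2. *If $m=2$, it is the only one that has error at most $6/\epsilon^2$ at every dataset and depends on $u$ only through $q(u)$.*
3. *For every $m\ge2$, there is a mechanism such that, at every dataset,*
$$\mathbb E\,Qu=q(u)\qquad\text{and}\qquad\operatorname{Cov}(Qu)\prec\frac{m+1}{\epsilon^2}I.$$

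The idea behind the third part is as follows. The Laplace exponent is $\max_{|\theta|=1}\theta\cdot(y-q(u))$, and a record $x$ affects the term indexed by $\theta$ through $\theta\cdot x$. Only records near $\pm\theta$ use the full privacy budget. A nonlinear statistic of the records can flatten this peak, which permits less noise. With three such statistics, the saving exceeds the cost of the distortion.

*Proof.* Let $m=1$ and fix $u$. For $t\in\mathbb R$, add weight $|t|$ at the point $\operatorname{sign}(t)$. This is an isometric copy of $\mathbb R$ on which $q=q(u)+t$, so Theorem 4 gives the first part.

Any change $v$ of the sum can be produced by adding weight $|v|$ at $v/|v|$. A private mechanism that depends only on $q(u)$ is therefore a private mechanism for the identity query on $\mathbb R^m$. Theorem 4 gives the second part.

In the rest of the proof, constants depend only on $m$. We choose a small $b\in(0,1]$ first and a large $L$ afterwards.

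*Step 1: construction.* Let $a_0,\dots,a_m$ be the unit vertices of a regular simplex centered at the origin, and let $\Gamma$ be its symmetry group. The polynomial $P(x)=\sum_j(a_j\cdot x)^3$ is odd and $\Gamma$-invariant, and $P(a_0)=1-m^{-2}\ne0$. It takes an interval of values on the unit sphere, so $P,P^3,P^5$ are linearly independent there. Orthonormalizing them gives an odd, $\Gamma$-invariant polynomial map $\phi:\mathbb R^m\to\mathbb R^3$ such that $\phi\phi^T$ has average $I_3$ on the sphere.

Put
$$t=\sum_xu(x)\phi(x),\qquad\rho=\sqrt{L^2+|t|^2},\qquad\gamma(t)=-\frac{bt}{\rho^2}.$$
Then $\|D^j\gamma\|\le Cb\rho^{-j-1}$ for $j=0,1,2$, and $\operatorname{div}\gamma\le-b/\rho^2$. For unit vectors $\theta$, define
$$\sigma_t(\theta)=1+\phi(\theta)^TD\gamma(t)\,\phi(\theta)+\frac b{2\rho^2}.$$
Its average on the sphere satisfies
$$\bar\sigma=1+\operatorname{div}\gamma+\frac b{2\rho^2}\le1-\frac b{2\rho^2}.\tag{8}$$
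Let
$$\Phi_t(v)=\max_{|\theta|=1}\frac{\theta\cdot v-\phi(\theta)\cdot\gamma(t)}{\sigma_t(\theta)},\qquad\Psi_t(v)=\min\left\{\Phi_t(v),\ \sqrt\rho+\frac{|v|}2\right\}.$$
The mechanism releases $q(u)+W$, where $W$ has density $e^{-\Psi_t}/N(t)$ and $N(t)=\int e^{-\Psi_t}$.

This density is $\Gamma$-invariant, and $\Gamma$ acts irreducibly. Hence $W$ has mean zero and its covariance is a multiple of $I$. It remains to prove that $\mathbb E|W|^2<\lambda$ and that the mechanism is private.

*Step 2: error.* Write $v=r\omega$ with $|\omega|=1$, and let $A(\theta)$ be the quotient in the definition of $\Phi_t$. Since $\theta\cdot v=r-r|\theta-\omega|^2/2$,
$$A(\theta)\le A(\omega)-\frac r3|\theta-\omega|^2+Cb\left(\frac1\rho+\frac r{\rho^2}\right)|\theta-\omega|.$$
Every maximizer $\theta^*$ therefore satisfies
$$|\theta^*-\omega|\le Cb\left(\frac1{r\rho}+\frac1{\rho^2}\right),\tag{9}$$
and $0\le\Phi_t(v)-A(\omega)\le Cb^2\rho^{-2}(r^{-1}+r)$. We also have $|\Phi_t(v)-r|\le Cb(1+r)/\rho$, which is at most $1+r/4$ for large $L$. Expanding the exponential gives
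$$e^{-\Psi_t(v)}=e^{-r}\left[1+\phi(\omega)\cdot\gamma+r(\sigma_t(\omega)-1)\right]+O\!\left(\Big[\frac{b^2}{\rho^2}\Big(\frac1r+r^2\Big)+e^{-\sqrt\rho}\Big]e^{-r/2}\right).\tag{10}$$

The remainder is integrable because $m\ge2$. Integrate (10) against $1$ and against $r^2$. The term $\phi(\omega)\cdot\gamma$ is odd and contributes nothing. Under $g$, we have $\mathbb Er^3-\lambda\,\mathbb Er=2\lambda$. Thus
$$\mathbb E|W|^2=\lambda+2\lambda(\bar\sigma-1)+O\!\left(b^2\rho^{-2}+e^{-\sqrt\rho}\right).$$
By (8), this is at most $\lambda-\lambda b/(2\rho^2)$ for every $t$, if $b$ is small and $L$ is then large.

*Step 3: privacy.* For $|x|\le1$, we have $\theta\cdot x\le1-|x-\theta|^2/2$. Consequently
$$\theta\cdot x+\phi(\theta)^TD\gamma\,\phi(x)\le\sigma_t(\theta)-\frac b{2\rho^2}-\frac{|x-\theta|^2}2+\frac{Cb}{\rho^2}|x-\theta|\le\sigma_t(\theta)-\frac b{2\rho^2}+\frac{Cb^2}{\rho^4}.\tag{11}$$
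The left side is odd in $x$, so the last expression also bounds its absolute value.

Fix a response $y$ and move $u$ along a segment at unit speed. The velocity of $(q,t)$ is a convex combination of vectors $\pm(x,\phi(x))$. Almost everywhere on the segment, the derivative of $\Psi_t(y-q)$ is that of an active term in the minimum and the maximum.

If the second term of the minimum is active, this derivative has absolute value at most $\frac12+C\rho^{-1/2}\le\frac34$. If the first is active, then $r=|y-q|\le C\sqrt\rho$. The change of $\sigma_t$ then contributes at most $Cb\rho^{-5/2}$, and the change of the numerator is bounded by (11). In both cases, for large $L$, the absolute value is at most
$$1-\frac b{3\rho^2}.\tag{12}$$

Finally, $\nabla_t\ln N=-\mathbb E\,\nabla_t\Psi_t(W)$. The region where the second term is active contributes $O(e^{-\sqrt\rho})$. Elsewhere,
$$\nabla_t\Psi_t=-\frac{D\gamma^T\phi(\theta^*)}{\sigma_t(\theta^*)}+O\!\left(\frac{b(1+r)}{\rho^3}\right).$$
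By (9), (10) and the oddness of $\phi$, the expectation of $\phi(\theta^*)/\sigma_t(\theta^*)$ over this region is $O(1/\rho)$. Hence $|\nabla_t\ln N|\le Cb\rho^{-3}+Ce^{-\sqrt\rho}$. For large $L$, the resulting derivative along the segment is below the margin in (12). So the log-density of the response is $1$-Lipschitz in $u$. ∎

## V. Discussion

We determined when the optimality of the Laplace mechanism survives comparison, input by input, with all Lipschitz-private mechanisms. For the identity query under the norms of [10], it survives exactly in total dimension one and two. For sums of vectors in the Euclidean ball, it survives only in dimension one. The role of the extra statistics in Theorem 8 resembles that of nuisance coordinates in Berger's inadmissibility results [22]. Here, however, the gain comes from reshaping the noise, and no bias is introduced.

The gain in Theorem 5 grows without bound with the dimension, but its constant is far from optimized. The gain proved in Theorem 8 is strict but small, and we do not know the largest possible gain. The uniqueness statements use Lipschitz privacy on unbounded domains. They do not cover bounded regions or the original definition of differential privacy, where staircase noise [7] is the natural benchmark. Admissibility of the best input-independent noise for other planar norms also remains open.

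## Appendix: Extended Proofs

*Proof of Proposition 3.* Fix a user $i$, the other users' data $u_{-i}$, and a response $y$. Regard $\pi$, $M$ and $f=p(y|u)$ as functions of $v=u_i-y_i$. Write $r=|v|$, $\theta=\theta_i$, $s=s_i$ and $a=1-\theta\cdot s\in[0,2]$.

Since the error is bounded and $\pi$ is integrable, $f\pi(1+r^2)$ is integrable for almost every $(u_{-i},y)$. We may therefore integrate by parts in (2):
$$\int f\pi\,(r^2-\lambda)=\int f\pi|\xi|a+\int f\,\xi\cdot\nabla\pi.\tag{13}$$
We split the last term into a part that cancels on averaging and a part controlled by $a$.

*Step 1: the part that cancels.* Put $g_1=(1+r)g$ and $g_2=(r^2+3r+3)g$. Direct differentiation gives
$$g\xi=-\nabla(mg_1+g_2),\qquad(1-\Delta)g_1=(m+1)g,\qquad(1-\Delta)g_2=(m+3)g_1.$$
Let $G$ be the convolution kernel of $(1-\Delta)^{-1}$ on $\mathbb R^m$. It is an even probability density with $\int e^{r/2}G<\infty$. Then
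$$mg_1+g_2=g*\kappa,\qquad\kappa=m(m+1)G+(m+1)(m+3)\,G*G.$$

Define $\chi=\kappa*\Delta\pi$, with both operations taken in the variable $u_i$. This function depends on $u$ but not on $y$. It satisfies $|\chi|\le CM$ and $\int\chi\,du=0$. For every $y$,
$$\int g\chi\,dv=\int(mg_1+g_2)\,\Delta\pi\,dv=\int g\,\xi\cdot\nabla\pi\,dv.$$
Hence $T=\xi\cdot\nabla\pi-\chi$ satisfies
$$\int gT\,dv=0,\qquad|T|\le C(1+r)^2M.\tag{14}$$

*Step 2: the part controlled by $a$.* Put $k=f/g$. Then $\nabla k=k(\theta-s)$ and $\partial_rk=ka$. Let $\bar k$ be the average of $k$ on the unit ball $B$. The Poincaré and trace inequalities give
$$\int_B|k-\bar k|+\int_{\partial B}|k-\bar k|\le C\int_B|\nabla k|.$$
For $r>1$,
$$|k(r\theta)-\bar k|\le|k(\theta)-\bar k|+\int_1^r(ka)(z\theta)\,dz.$$
Since $\ln M$ is $\frac12$-Lipschitz, for $z\ge1$ we have
$$\int_z^\infty e^{-r}(1+r)^2M(r\theta)\,r^{m-1}dr\le Ce^{-z}|\xi(z\theta)|\,M(z\theta)\,z^{m-1}.$$
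Combining these estimates with (14) and Fubini's theorem,
$$\left|\int fT\right|=\left|\int gT\,(k-\bar k)\right|\le C_0\int_BfM|\theta-s|+C_0\int_{B^c}fM|\xi|a,\tag{15}$$
where $C_0$ depends only on $m$.

Choose $c\le\min(1,1/(2C_0))$. The last term of (15) is then at most $\frac12\int_{B^c}f\pi|\xi|a$. On $B$, each of $f,M,\pi$ varies by a bounded factor, and $|\xi|\ge r$. We treat the integral over $B$ in two cases.

If $m\ge2$, then $|\theta-s|^2\le2a$ gives
$$C_0M|\theta-s|\le\frac12\pi|\xi|a+\frac{C_0^2M^2}{\pi r},$$
and $1/r$ is integrable on $B$.

If $m=1$, then $|\theta-s|=a$. So $C_0M|\theta-s|\le\frac12\pi|\xi|a$, except where $r\le2C_0M/\pi$. The exceptional part of $B$ has length at most $CM(0)/\pi(0)$, and on it $C_0M|\theta-s|\le2C_0M$.

In both cases,
$$\left|\int fT\right|\le\frac12\int f\pi|\xi|a+C\int f\,\frac{M^2}\pi.$$

*Step 3: averaging.* Substituting in (13),
$$\int f\pi\,(r^2-\lambda)\ge\frac12\int f\pi|\xi|a+\int f\chi-C\int f\,\frac{M^2}\pi.$$
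Integrate over $u_{-i}$ and against $d\nu(y)$. Since $\int p(y|u)\,d\nu(y)=1$, the middle term becomes $\int\chi\,du=0$ and the last becomes $C\int M^2/\pi$. Summing over $i$ gives (3). ∎

*Proof of Lemma 6.* Put $r=|z-u|$. Up to a common constant factor, $p=p_1+p_2$, where
$$p_1=(1-\delta)(1+\delta)^{-m}e^{-r/(1+\delta)},\qquad p_2=\delta\,4^{-m}e^{-r/4}.$$
Since $|\nabla\delta|\le\delta/(50m)$ and $\delta\le1/10$,
$$|\nabla_u\ln p_1|\le1-\frac9{10}\delta+\frac{\delta(r+m+2)}{50m},\qquad|\nabla_u\ln p_2|\le\frac14+\frac1{50}\le\left(1-\frac\delta2\right)-\frac12.$$
For $r\le17m$, both bounds are at most $1-\delta/2$.

For $r>17m$, the first bound exceeds $1-\delta/2$ by at most $\delta r/50$. In this range $\delta p_1/p_2\le4^me^{-0.65r}\le e^{-r/2}$, so $(\delta r/50)\,p_1\le p_2/2$. The margin in the second bound therefore absorbs the excess in the first, and $|\nabla_up|\le(1-\delta/2)\,p$. ∎
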